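# How Many Stages Does Transfer Learning Need? Minimax Rates for Cluster-Structured Transfer at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning for sparse regression usually fits pooled sources and then corrects the fit on the target. Yin et al. (2026) improved the known error bound by inserting a third stage on the target's cluster. We ask whether that stage is necessary, whether source weights can replace it, and where the improvement ends. Each source in our generalized linear model has its own sample size and its own $\ell_1$ radius around the target. For every $L$ we give an explicit rate and prove that $L$ successive Lasso fits attain it, with constants independent of $L$. Matching lower bounds hold for all estimators based on $L$ pooled data sets in logistic regression, and on $L$ arbitrarily weighted losses in the Gaussian orthogonal model. Without a limit on $L$, the minimax rate is an integral of the noise level over balls around the target. With $K$ sources of equal size, the worst-case price of a fixed number $L$ of stages is exactly of order $K^{1/(2L-1)}$. Two-stage methods therefore lose $K^{1/3}$ and three-stage methods lose $K^{1/5}$. Order $\log K$ stages are necessary and sufficient for rate optimality.

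## 1 Introduction

A target population with little data often has many related sources, some close and some remote. Close sources bring little bias but few observations, and remote sources bring the opposite. In high-dimensional regression the two serve different purposes: a large pool resolves many small coefficients, while a small pool detects a few large discrepancies. A basic question is how many such pools an estimator must keep apart.

The standard methods use two. Bastani (2021), Li et al. (2022) and Tian and Feng (2023) fit the informative sources and then debias on the target. The latter two papers establish minimax rates when the sources share one radius. He et al. (2024) allow source-specific weights, but their bound still charges the whole bias at the target's noise level. Chakraborty and Maity (2026) find the minimax rate for source-specific $\ell_2$ radii without sparsity, where a single well-chosen pool is optimal. Staged fitting also appears in the pretrained Lasso of Craig et al. (2024) and, under a training budget, in Campagne et al. (2026).

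Our starting point is Trans-GLMC (Yin et al., 2026), which fits all informative sources, then the target's cluster, then the target. Its upper bound improves on the two-stage upper bound. That comparison does not show that a better two-stage method is impossible, or that three stages are enough.

We settle both questions through one function $R_L$ of the sample sizes and radii.

1. A cascade of at most $L$ Lasso fits has squared error $O(R_L)$, uniformly in $L$. Iterating the existing analysis would instead lose a constant factor at each stage, and hence a power of $K$ over $\log K$ stages.
2. No estimator based on $L$ pools or $L$ weighted losses has a better rate. The proof rounds any $L$ mixtures of sources to $L$ nested, unweighted clusters.
3. The unrestricted minimax rate is
$$
\inf_{\rho\ge0}\left\{\frac{s\log p}{N(\rho)}+\int_0^\rho\Big(h\wedge\sqrt{\frac{\log p}{N(h)}}\Big)\,dh\right\},\tag{1}
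$$
where $s$ is the sparsity, $p$ the dimension, and $N(h)$ the total sample size within $\ell_1$ radius $h$ of the target.
4. Every additional stage can improve the rate by a power of $K$, and we determine the exponent.

Section 2 gives an example. Section 3 defines the problem and the estimator, Section 4 states the theorems with their conditions, and Section 5 discusses their scope. All proofs are in the supplement.

## 2 Motivating Example: Hospitals on a Map

The hospital communities reported by Yin et al. (2026) broadly follow geography. Consider, as an idealization, $K+1$ hospitals of equal size spread evenly over a plane. Suppose the coefficient distance to the target is bounded by a multiple of the geographic distance. The $k$th nearest hospital then has radius proportional to $\sqrt{k+1}$.

At the scaling of Theorem 4.4(iv), the best squared errors have the following orders, in a common unit.

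| Number of pools | Example | Best squared error |
|---|---|---|
| 1 | Target-only fit | $K$ |
| 2 | Trans-GLM | $K^{1/3}$ |
| 3 | Trans-GLMC | $K^{1/5}$ |
| Fixed $L$ | $L$-stage cascade | $K^{1/(2L-1)}$ |
| Unrestricted | Cascade with order $\log K$ stages | $\log K$ |

These hospitals have no separated clusters. Intermediate stages help because sample size accumulates over many scales of distance.

## 3 Multi-Stage Transfer Learning for GLMs

### 3.1 Notation and problem setup

Write $\|\cdot\|$ for the Euclidean norm. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum. Constants $c,C$, and those implicit in $\lesssim$, depend only on the quantities $\kappa\ge1$, $\psi$, $\nu$ and $A$ introduced below. They never depend on the number of stages.

There are independent sites $k=0,\dots,K$, where $K\ge1$ and site $0$ is the target. Site $k$ has $n_k$ i.i.d. records $(x,y)\in\mathbb R^p\times\mathbb R$, with $p\ge3$. The conditional density of $y$ with respect to a fixed base measure is
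$$\exp\{y\,x^\top\beta^{(k)}-\psi(x^\top\beta^{(k)})\}.$$
Given $s\ge1$ and radii $0=d_0\le d_1\le\dots\le d_K\le\kappa$, the parameter space is
$$
\Theta=\big\{(\beta^{(k)})_{k=0}^K:\ \|\beta^{(0)}\|_0\le s,\ \ \|\beta^{(0)}\|\le\kappa,\ \ \|\beta^{(k)}-\beta^{(0)}\|_1\le d_k\text{ for all }k\big\}.
$$
Put
$$N_k=n_0+\dots+n_k,\qquad N=N_K,\qquad \eta_k=\sqrt{\log p/N_k}.$$
For a set $S$ of sites, let $n_S$ be its sample size. Let $\widehat Q_S(\beta)$ be the average of $\psi(x^\top\beta)-y\,x^\top\beta$ over its records, and put $Q_S=\mathbb E\widehat Q_S$ and $H_S=\nabla^2Q_S(\beta^{(0)})$.

### 3.2 Conventional estimators

We use two classes that contain the usual procedures. Neither restricts computation, and both may use $s$ and the radii.

**Definition 3.1 ($L$-pool estimators).** Fix integers $n_{\ell k}\ge0$ with $\sum_{\ell=1}^Ln_{\ell k}\le n_k$. Pool $\ell$ receives $n_{\ell k}$ records from site $k$, and no record enters two pools. Each pool is randomly shuffled and its site labels are removed. An *$L$-pool estimator* is any function of these pools.

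Once their source sets are fixed, Trans-GLM (Tian and Feng, 2023) is a two-pool estimator and Trans-GLMC is a three-pool estimator. The three pools are the target, the rest of its cluster, and the remaining informative sources.

**Definition 3.2 ($L$-loss estimators).** The *orthogonal model* is Gaussian linear regression with unit noise variance and fixed designs satisfying $X^{(k)\top}X^{(k)}=n_kI$. Its sufficient statistics are
$$Y_k=X^{(k)\top}y^{(k)}/n_k\sim\mathcal N(\beta^{(k)},I/n_k).$$
In this model we drop the restrictions $\|\beta^{(0)}\|\le\kappa$ and $d_K\le\kappa$. An *$L$-loss estimator* is any function of $\sum_kw_{\ell k}Y_k$, $\ell=1,\dots,L$, for fixed real weights.

Equivalently, such an estimator may use $L$ weighted sums of the site losses in any way. With their weights fixed, the inverse-distance and spherical variants in Yin et al. (2026) have $L=2$.

### 3.3 The cascade

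A *chain* is a sequence $\mathbf k=(k_1>\dots>k_J)$ in $\{0,\dots,K\}$. Set $k_{J+1}=-1$. The chain has *disjoint pools* $S_\ell=\{k_{\ell+1}+1,\dots,k_\ell\}$ and *nested pools* $S_\ell=\{0,\dots,k_\ell\}$. With either choice, the cascade starts at $\widehat\beta_0=0$, computes
$$
\widehat\beta_\ell\in\arg\min_\beta\ \widehat Q_{S_\ell}(\beta)+\lambda_\ell\|\beta-\widehat\beta_{\ell-1}\|_1,\qquad\lambda_\ell=A\eta_{k_\ell},
$$
and returns $\widehat\beta_J$. Nested pools with $k_J=0$ give Trans-GLM when $J=2$ and Trans-GLMC when $J=3$. With disjoint pools, each site is used at most once, and only a coefficient vector passes between pools.

Write $\tau_\ell=\eta_{k_\ell}$ and $D_\ell=d_{k_\ell}$. The cost of a chain, and the best cost with at most $L$ stages, are
$$
F(\mathbf k)=s\tau_1^2+\sum_{\ell=2}^J\tau_\ell D_{\ell-1}+D_J^2,\qquad R_L=\min_{\mathbf k:\,J\le L}F(\mathbf k).\tag{2}
$$
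Let $R_\infty=R_{K+1}$. Each middle term is the cost of removing one pool's bias at the next pool's noise level.

### 3.4 Choice of the chain

Call a chain *spaced* if $N_{k_{\ell-1}}\ge64\kappa^2N_{k_\ell}$ and $D_{\ell-1}\ge2D_\ell$ for all $2\le\ell\le J$. A spaced chain has $J\le1+\log(N/n_0)$. By Lemma S.1, every chain contains a spaced chain whose cost is larger by at most a constant factor. When $s$ and the radii are known, minimizing (2) is a shortest-path problem.

When only the order of the sources is known, we proceed as follows.

- **Step 1.** Hold out half of the target sample and recompute the $N_k$.
- **Step 2.** Form the grid of indices $\min\{k:N_k\ge2^jN_0\}$ for $0\le j\le\log_2(N_K/N_0)$. Run the disjoint cascade on every chain in this grid. There are at most $4N/n_0$ such chains.
- **Step 3.** Project each output onto $\{\|\beta\|\le\kappa\}$ and return the one with the smallest held-out loss.

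## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 4.1 (Smooth cumulant).** $0<\psi''\le\kappa$ and $|\psi'''|\le\kappa$ on $\mathbb R$.

**Assumption 4.2 (Sub-Gaussian design).** At every site, $\|a^\top x\|_{\psi_2}\le\kappa\|a\|$ for all $a$, and $\mathbb Exx^\top\succeq\kappa^{-1}I$. Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**Assumption 4.3 (Bounded covariance shift).** For every set $S$ of consecutive sites, with largest element $b$:

(i) $Q_S$ has a minimizer $\theta_S$ with $\|\theta_S-\beta^{(0)}\|_1\le\kappa d_b$;

(ii) $\|H_S^{-1}H_{\{k\}}\|_1\le\kappa$ for all $k\le b$.

Assumption 4.1 covers linear and logistic regression. Assumption 4.3 is a pool-by-pool counterpart of the covariance-shift conditions of Tian and Feng (2023) and Yin et al. (2026).

In linear regression, $\theta_S-\beta^{(0)}$ is a weighted average of the vectors $H_S^{-1}H_{\{k\}}(\beta^{(k)}-\beta^{(0)})$. Hence (ii) implies (i), and both hold under any common covariance. In logistic regression with $\mathcal N(0,I)$ covariates, Lemma S.5 verifies the assumption, with an absolute constant $\kappa$, on
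$$
\Theta^\circ=\Big\{(\beta^{(k)})\in\Theta:\ \max_k\|\beta^{(k)}\|_1\cdot\max_k\|\beta^{(k)}\|_\infty\le1\Big\}.
$$

### 4.2 Estimation error bound

**Theorem 4.1 (Error bound uniform in the number of stages).** Suppose Assumptions 4.1–4.3 hold, $n_0\ge\log p$, and $A$ is a sufficiently large constant. Let $\mathbf k$ be a spaced chain with $JF(\mathbf k)\le c$. With probability at least $1-CJp^{-2}$, the disjoint cascade satisfies
$$\|\widehat\beta_J-\beta^{(0)}\|^2\le C\,F(\mathbf k).$$
The same holds for nested pools if also $s\tau_1\le c$. In the orthogonal model it holds for both kinds of pool, with no condition on $n_0$, $JF(\mathbf k)$ or $s\tau_1$.

Thus at most $L$ stages attain $O(R_L)$. Pools after the first may have far fewer than $s\log p$ records, and no separation between clusters is assumed.

**Corollary 4.2 (Unknown sparsity and radii).** Suppose Assumptions 4.1–4.3 hold for the retained sample, $n_0\ge2\log p$, and $R_\infty\log(eN/n_0)\le c$. For $t\ge1$, the hold-out estimator of Section 3.4 satisfies
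$$\|\widehat\beta-\beta^{(0)}\|^2\lesssim R_\infty+\frac{t+\log(N/n_0)}{n_0}$$
with probability at least $1-e^{-t}-Cp^{-2}\log(eN/n_0)$.

If $d_1\ge\eta_0$, then $R_\infty\ge\log p/n_0$. The extra term is then absorbed whenever $t+\log(N/n_0)\lesssim\log p$.

### 4.3 Minimax lower bounds

Say that a class of estimators *has error at least $r$ on $\Theta$* if, for each of its members, some parameter in $\Theta$ gives $\mathbb P(\|\widehat\beta-\beta^{(0)}\|^2\ge r)\ge1/2$.

**Theorem 4.3 (Optimality at every depth).** Let $s\le p^{1-\nu}$ for a fixed $\nu>0$, and let $p\ge C$.

(i) Under Assumptions 4.1–4.2, if $R_\infty\le1$, the class of all estimators has error at least $cR_\infty$ on $\Theta$. If $NR_\infty^3\le\log p$, this holds on $\Theta^\circ$.

(ii) Consider logistic regression with $\mathcal N(0,I)$ covariates. If $NR_L^3\le\log p$ and $LR_L\log(eN)\le1$, the $L$-pool estimators have error at least $cR_L$ on $\Theta^\circ$.

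(iii) In the orthogonal model, the $L$-loss estimators have error at least $cR_L$ on $\Theta$.

Under their stated conditions, Theorems 4.1 and 4.3 match for each individual collection of sample sizes and radii. Mixing proportions, signed weights and other penalties can therefore gain only a constant over an unweighted cascade with the same number of pools.

Part (ii) allows $p\gg N$. For example, if all sites have size $n$, its first condition holds once $n^2\ge(K+1)s^3\log^2p$.

Part (i) also settles the two-cluster model of Yin et al. (2026). When the source radii take two values, an optimal chain uses only the target and the last index of each cluster. The minimax rate is then the smallest of three quantities: their squared error bound, the two-stage bound for the target's cluster alone, and the target-only rate.

### 4.4 The number of stages

For an integer $q\ge2$ and $K+1=q^{2L-1}$, define the clusters
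$$\mathcal C_0=\{0\},\qquad\mathcal C_i=\{k\le K:\ q^{2i-2}\le k<q^{2i}\},\quad1\le i\le L.\tag{3}$$

**Theorem 4.4 (Price of limited depth).** Let $q=(N/n_0)^{1/(2L-1)}$.

(i) Let $\mathcal I$ be the quantity (1), with $N(h)=\sum_{k:\,d_k\le h}n_k$. Then $\mathcal I\le R_\infty\le8\mathcal I$.

(ii) For all sample sizes and radii, $R_L\le qR_\infty$.

(iii) Take equal sample sizes and the clusters (3). If $s=q^{2L}$ and $d_k=q^i\eta_0$ on $\mathcal C_i$ for $i\ge1$, then $R_L\ge qR_{L+1}/(L+1)$.

(iv) Take equal sample sizes, $s=(K+1)^2$, and $d_k=(K+1)\eta_0\sqrt{k+1}$ for $k\ge1$. Then, for every $L$,
$$\Big(L-\frac12\Big)(q-1)\le\frac{R_L}{(K+1)\eta_0^2}\le2Lq,\qquad\frac{R_L}{R_\infty}\ge c\,\frac{q-1}{\log q}.$$

For fixed $K$, $L$ and a sufficiently large $p$, both examples meet the conditions of Theorems 4.1 and 4.3 once the common sample size is large. Parts (ii) and (iii) show that the worst-case price of a fixed $L$ is of order $(N/n_0)^{1/(2L-1)}$. Parts (ii) and (iv) show that the price stays bounded if and only if $L\gtrsim\log(N/n_0)$.

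### 4.5 Data-driven clusters and weights

In practice, clusters and weights are chosen after inspecting individual sites. The polynomial gap survives this. Call a procedure *adaptive $L$-loss* if each weight vector in Definition 3.2 may depend on the earlier weighted sums.

**Theorem 4.5 (Selection in hindsight).** In the orthogonal model, take $n_k=n$ and the clusters (3). Let $m\ge4\log(2ML)$ be an integer, $p\ge s=4mq^{2L}$, and $d_k=4mq^i/\sqrt n$ on $\mathcal C_i$ for $i\ge1$. For any $M$ adaptive $L$-loss procedures $\widehat\beta^{[1]},\dots,\widehat\beta^{[M]}$, some parameter in $\Theta$ gives
$$
\mathbb P\left(\min_{a\le M}\|\widehat\beta^{[a]}-\beta^{(0)}\|^2\ge\frac{c\,(K+1)^{1/(2L-1)}}{L^2\log p}\,R_{L+1}\right)\ge\frac12.
$$

Suppose a method uses all the data to choose its clusters, weights and penalties, and stores each weight and penalty in $b$ bits. It then selects among at most $M=2^{bL(K+2)}$ procedures. The theorem applies with $p$ polynomial in $K$ and $b$, so only logarithmic factors are lost.

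## 5 Discussion

For methods that pool heterogeneous sources, the number of pools determines the attainable rate, and successive Lasso corrections attain it.

Theorem 4.4(ii) also says when further stages offer little. The application of Yin et al. (2026) has $N=636{,}758$ and $n_0\ge5{,}129$. At those sizes, $R_2\le5R_\infty$ and $R_3\le2.7R_\infty$ whatever the radii. This compares rate functions, and we make no empirical claim. Deeper cascades matter for much larger networks.

Our upper bounds take the order of the sources as given. Learning which sources are close is a separate problem with its own cost (Hanneke and Kpotufe, 2022; Chakraborty and Maity, 2026). Our assumptions exclude Poisson regression and unrestricted covariance shift. The condition $NR_L^3\le\log p$ limits the information that the nonlinear terms of a logistic mixture carry about its components. We have not determined the $L$-pool rate outside that range.

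# Supplementary Materials

## S.1 Technical Lemmas

### S.1.1 Thinning a chain

**Lemma S.1.** For $\Gamma>1$, every chain has positions $j_1<\dots<j_m=J$ such that
$$
\tau_{j_1}\le\sqrt\Gamma\,\tau_1,\qquad\sqrt\Gamma\,\tau_{j_i}\le\tau_{j_{i+1}}\le\sqrt\Gamma\,\tau_{j_i+1}\quad(i<m).\tag{S.1}
$$
Moreover, every chain $\mathbf k$ has a spaced subchain of cost at most $256\kappa^2F(\mathbf k)$.

*Proof.* Keep $k_J$. After keeping $k$, keep the smallest chain element $k'$ with $N_{k'}\ge\Gamma N_k$, if there is one. This gives (S.1). The first term of $F$ grows by a factor of at most $\Gamma$. The middle term $\tau_{j_{i+1}}D_{j_i}$ is at most $\sqrt\Gamma$ times the original term $\tau_{j_i+1}D_{j_i}$. The last term is unchanged.

To space the radii, instead keep $k_1$, and after keeping $k$ keep the first later element $k'$ with $d_{k'}\le d_k/2$. The kept positions satisfy $D_{j_i}\le2D_{j_{i+1}-1}$ and $D_{j_m}\le2D_J$, so the cost grows by a factor of at most $4$. Apply this operation, followed by the first one with $\Gamma=64\kappa^2$. ∎

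### S.1.2 Deviations of the loss

We use Theorem 5.5 of Dirksen (2015), combined with the majorizing measure theorem (Talagrand, 2014), in the following form. Let $(f_i(v))_{v\in T}$, $i\le n$, be independent processes on a set $T\ni0$, with $f_i(0)=0$ and $\|f_i(v)-f_i(v')\|_{\psi_2}\lesssim\|v-v'\|$. Let $\rho=\sup_T\|v\|$ and let $\omega$ be the Gaussian width of $T$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$
\sup_{v\in T}\Big|\frac1n\sum_i\{f_i(v)^2-\mathbb Ef_i(v)^2\}\Big|\lesssim\frac{\rho\omega}{\sqrt n}+\frac{\omega^2}n+\rho^2\Big(\sqrt{\frac tn}+\frac tn\Big).\tag{S.2}
$$

**Lemma S.2.** Suppose Assumptions 4.1–4.2 hold. Let $Z=\widehat Q_S-Q_S$ and $\eta=\sqrt{\log p/n_S}\le1$. Fix $B\ge0$ and $\beta^*$ with $\|\beta^*\|\le\kappa^2+\kappa+1$. With probability at least $1-Cp^{-2}$,
$$|Z(\beta^*+u+v)-Z(\beta^*+u)|\le C(1+B)^2\eta\|v\|_1$$
for all $u,v$ with $\|u\|\le1$, $\|v\|\le1$, $\|u\|_1\le B$ and $\eta\|v\|_1\le1$.

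*Proof.* **Step 1: The score.** Since $\psi''\le\kappa$, the residual $y-\psi'(x^\top\beta^{(k)})$ is conditionally sub-Gaussian. The difference $\psi'(x^\top\beta^*)-\psi'(x^\top\beta^{(k)})$ is also sub-Gaussian. Bernstein's inequality gives $\|\nabla Z(\beta^*)\|_\infty\lesssim\eta$ with probability at least $1-p^{-2}$.

**Step 2: The remainder.** For a record $i$, put $a_i=x_i^\top\beta^*$ and
$$g_i(t)=\psi(a_i+t)-\psi(a_i)-\psi'(a_i)t.$$
Since $g_i\ge0$ and $g_i''\le\kappa$, we have $(g_i')^2\le2\kappa g_i$. Hence $\sqrt{g_i}$ is Lipschitz, and (S.2) applies to $f_i(v)=g_i(x_i^\top v)^{1/2}$.

For $r=2^j$, $j\in\mathbb Z$, take $T=\{\|v\|\le2,\ \|v\|_1\le r\}$ and $t=3\max(r,1/r)\log p$. Then $\rho\le r\wedge2$ and $\omega\lesssim r\sqrt{\log p}$, so the bound in (S.2) is $O(r\eta+r^2\eta^2)$. The failure probabilities sum to $O(p^{-3})$. Together with Step 1, this gives
$$|Z(\beta^*+v)-Z(\beta^*)|\lesssim\eta\|v\|_1(1+\eta\|v\|_1)\quad\text{for all }\|v\|\le2.\tag{S.3}$$

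**Step 3: Gradients on an $\ell_1$ ball.** Let
$$W_j=\sup_{\|u\|_1\le B+1}|\partial_jZ(\beta^*+u)-\partial_jZ(\beta^*)|.$$
The summand $x_{ij}\{\psi'(a_i+x_i^\top u)-\psi'(a_i)\}$ is a $\kappa$-Lipschitz function of $x_{ij}x_i^\top u$ that vanishes at zero. Symmetrization with random signs $\varepsilon_i$ and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$
\mathbb Ee^{tW_j}\le\mathbb E\exp\Big\{4\kappa t(B+1)\max_{j'}\Big|\frac1{n_S}\sum_i\varepsilon_ix_{ij}x_{ij'}\Big|\Big\}\le2p\,e^{Ct^2(B+1)^2/n_S}
$$
for $0\le t(B+1)\le cn_S$. Choose $t(B+1)=cn_S\eta$. Markov's inequality and a union bound give $\max_jW_j\lesssim(B+1)\eta$ with probability at least $1-p^{-2}$.

**Step 4: Conclusion.** If $\|v\|_1\le1$, integrate the gradient bound along the segment. If $\|v\|_1>1$, apply (S.3) to $u+v$ and to $u$. ∎

### S.1.3 Rounding mixtures to a chain

Let $G$ be a matrix indexed by the sites, with
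$$0\preceq G\preceq\mathrm{diag}(n_0,\dots,n_K),\qquad\mathrm{rank}\,G\le L.\tag{S.4}$$
It will represent the information that survives pooling.

Set $N_{-1}=0$. For $-1\le a<b\le K+1$, the *gap* $(a,b)$ is the set of sites strictly between $a$ and $b$. Call it *hidden* if some $z\in[-1,1]^{K+1}$ satisfies
$$z_k=1\text{ for all }k<b,\qquad z^\top Gz\le4N_a.$$
Informally, the sites from $b$ onward can cancel the evidence supplied by a hidden gap.

**Lemma S.3.** There is a chain of length $J\le L$ such that, with $k_0=K+1$ and $k_{J+1}=-1$, every gap $(k_\ell,k_{\ell-1})$, $1\le\ell\le J+1$, is hidden.

*Proof.* An empty gap is hidden, by taking $z_k=\mathbf 1\{k\le a\}$.

Consider any $L+1$ disjoint nonempty gaps. The span of their indicator vectors has dimension $L+1$, so it contains some $v\ne0$ with $Gv=0$. Rescale so that $\|v\|_\infty=1$ and $v=1$ on one of the gaps, say $(a,b)$. Put $z_k=1$ for $k<b$ and $z_k=v_k$ otherwise. Then $z-v$ is supported on $\{k\le a\}$, with entries at most $2$ in absolute value. Therefore
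$$z^\top Gz=(z-v)^\top G(z-v)\le4N_a,$$
and this gap is hidden.

It follows that at most $L$ non-hidden gaps can be pairwise disjoint. We now use Gallai's classical argument for intervals. Pick a non-hidden gap with the smallest right endpoint, record its largest element, discard all gaps containing that element, and repeat. The picked gaps are disjoint, so at most $L$ sites are recorded. Every non-hidden gap contains a recorded site, so these sites form the required chain. If none is recorded, use the chain $(0)$. ∎

**Lemma S.4.** Under (S.4), there are at most $s$ pairs $(t_i,z^i)$, called *spikes*, with heights $t_i>0$ and patterns $z^i\in[-1,1]^{K+1}$, such that
$$
z_0^i=1,\qquad t_i^2\,z^{i\top}Gz^i\le4\log p,\qquad\sum_it_i|z_k^i-1|\le4d_k\ \ (0\le k\le K),\qquad\sum_it_i^2=R_L/9.
$$

*Proof.* Take the chain of Lemma S.3 and set $D_0=\tau_{J+1}=\infty$. A spike of *type* $\ell$ has height at most $\tau_\ell$ and uses the pattern that hides $(k_\ell,k_{\ell-1})$. It satisfies the second requirement, and its pattern equals $1$ at all sites $k<k_{\ell-1}$. Let $h$ be the largest $\ell\le J$ with $\tau_\ell\le D_{\ell-1}$.

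**Step 1: One large spike.** We have $D_h<\tau_{h+1}$. If $D_h>0$, then $k_h>0$, and a single spike of type $h+1$ and height $D_h$ satisfies the first three requirements.

**Step 2: A family of $s$ spikes.** Start again from an empty family. For $\ell=h,h-1,\dots,1$ in turn, add spikes of type $\ell$ and height $\tau_\ell$ while the total height is below $D_{\ell-1}$. Stop once there are $s$ spikes, and let $r$ be the type of the last one.

Let $T_\ell$ be the total height of the spikes of type at least $\ell$. For $\ell\le h$, every spike has height at most $\tau_h\le D_{h-1}\le D_{\ell-1}$. Hence
$$T_\ell\le2D_{\ell-1}\quad(\ell\ge2),\qquad T_\ell\ge D_{\ell-1}\quad(r<\ell\le h).$$
For a site $k$, take the smallest $\ell\le J$ with $k_{\ell-1}\le k$. Then $\sum_it_i|z_k^i-1|\le2T_\ell\le4d_k$. If there is no such $\ell$, the sum is zero. So this family also satisfies the first three requirements.

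**Step 3: Comparison with $R_L$.** For the family of Step 2, let $E=\sum_it_i^2\ge s\tau_r^2$. Apply (S.1) with $\Gamma=4$ to $(k_r,\dots,k_h)$. The resulting chain gives
$$R_L\le4s\tau_r^2+\sum_i\tau_{j_{i+1}}T_{j_i+1}+D_h^2.$$
A spike of type $\ell$ contributes to $T_{j_i+1}$ only if $j_i+1\le\ell$, in which case $\tau_{j_{i+1}}\le2\tau_\ell$. These multipliers at least double with $i$, so their sum is at most $4\tau_\ell$. Thus $R_L\le8E+D_h^2$.

One of the two families therefore has $\sum_it_i^2\ge R_L/9$. Shrink its heights to obtain equality. ∎

### S.1.4 Logistic regression with Gaussian covariates

**Lemma S.5.** In logistic regression with $\mathcal N(0,I)$ covariates, Assumption 4.3 holds on $\Theta^\circ$ with an absolute constant.

*Proof.* All the $H_{\{k\}}$ coincide, which gives (ii).

For (i), let $\xi\sim\mathcal N(0,1)$ and $a(t)=\mathbb E\psi''(\sqrt t\,\xi)$. Stein's identity gives
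$$g(\beta):=\mathbb E\,x\psi'(x^\top\beta)=a(\|\beta\|^2)\beta.$$
On $[0,1]$, the function $a$ is Lipschitz and bounded away from zero. The function $ta(t)^2$ has derivative $a(t)\,\mathbb E\xi^2\psi''(\sqrt t\,\xi)\ge c$ there.

The minimizer solves $g(\theta_S)=\bar g$, where $\bar g$ is a weighted average of the $g(\beta^{(k)})$, $k\in S$. Since every $\|\beta^{(k)}\|\le1$, a solution exists with $\|\theta_S\|\le1$.

Let $m_1$ and $m_\infty$ be the two maxima in the definition of $\Theta^\circ$. For $k\in S$, we have $\big|\|\beta^{(k)}\|^2-\|\beta^{(0)}\|^2\big|\le2m_\infty d_b$. Consequently
$$\|\bar g-g(\beta^{(0)})\|_1\lesssim d_b+m_1m_\infty d_b\lesssim d_b.$$
This yields $\big|\|\bar g\|^2-\|g(\beta^{(0)})\|^2\big|\lesssim m_\infty d_b$, and the derivative bound then gives $\big|\|\theta_S\|^2-\|\beta^{(0)}\|^2\big|\lesssim m_\infty d_b$. To finish, take $\ell_1$ norms in
$$
a(\|\theta_S\|^2)(\theta_S-\beta^{(0)})=\bar g-g(\beta^{(0)})+\{a(\|\beta^{(0)}\|^2)-a(\|\theta_S\|^2)\}\beta^{(0)}.\qquad∎
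$$

## S.2 Proofs

### S.2.1 Proof of Theorem 4.1

The comparison point below is the one used in the two- and three-stage analyses cited in Section 1. The additional idea is that the error left by one stage lies almost entirely below the next stage's threshold. Stage errors then add instead of compounding.

Abbreviate $Q_{S_\ell},\widehat Q_{S_\ell},H_{S_\ell},\theta_{S_\ell}$ to $Q_\ell,\widehat Q_\ell,H_\ell,\theta_\ell$. Define
$$
u_0=0,\qquad u_\ell=\widehat\beta_\ell-\theta_\ell,\qquad v_\ell=u_\ell-u_{\ell-1},\qquad\bar\beta_\ell=\theta_\ell+u_{\ell-1},
$$
so that $\widehat\beta_\ell=\bar\beta_\ell+v_\ell$. Let $\phi_\ell(v)=\|v\|^2+\lambda_\ell\|v\|_1$, and put
$$e_\ell=\phi_\ell(v_\ell),\qquad U_\ell=\|u_\ell\|^2,\qquad r_\ell=(D_\ell^2+U_\ell)U_\ell.$$
Let $b_\ell$ be the Euclidean distance from $H_\ell u_\ell$ to the cube $[-2\lambda_\ell,2\lambda_\ell]^p$. Set $e_0=r_0=b_0=0$. Finally, put
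$$f_1=s\lambda_1^2+\lambda_1D_1,\qquad f_\ell=\lambda_\ell D_{\ell-1}\ \ (\ell\ge2),\qquad\Phi_\ell=\sum_{j\le\ell}f_j.$$
For $A\ge1$ we have $\Phi_J\le2A^2F(\mathbf k)$.

In Steps 1–5 we assume that, for a constant $\delta\le1/4$ and $Z_\ell=\widehat Q_\ell-Q_\ell$,
$$|Z_\ell(\bar\beta_\ell+v)-Z_\ell(\bar\beta_\ell)|\le\delta\lambda_\ell\|v\|_1\quad\text{whenever }\phi_\ell(v)\le1.\tag{S.5}$$
The constants in those steps do not depend on $A$, and those in Steps 1–4 do not depend on $\delta$.

**Step 1: Population bounds.** For a unit vector $v$ and any $T>0$,
$$
\mathbb E\psi''(x^\top\beta)(x^\top v)^2\ge\min_{|t|\le T}\psi''(t)\,\big\{\kappa^{-1}-C\,\mathbb P(|x^\top\beta|>T)^{1/2}\big\}.
$$
Hence $cI\preceq\nabla^2Q_S\preceq C_0I$ on $\{\|\beta\|\le\kappa^2+\kappa+2\}$, for some $C_0\ge1$. The bound on $\psi'''$ makes these Hessians Lipschitz in operator norm. Since $\nabla Q_\ell(\theta_\ell)=0$,
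$$\|\nabla Q_\ell(\theta_\ell+u)-H_\ell u\|\lesssim(D_\ell+\|u\|)\|u\|.\tag{S.6}$$

Let $H$ be $H_\ell$ or $H_{\{0\}}$. For $\ell\ge2$, write $\langle Hu_{\ell-1},v\rangle=\langle H_{\ell-1}u_{\ell-1},H_{\ell-1}^{-1}Hv\rangle$. Assumption 4.3(ii) and the spacing $\lambda_\ell\ge8\kappa\lambda_{\ell-1}$ give
$$|\langle Hu_{\ell-1},v\rangle|\le\tfrac14\lambda_\ell\|v\|_1+Cb_{\ell-1}\|v\|.\tag{S.7}$$
For $\ell=1$ this is trivial.

**Step 2: Size of an update.** Move from $\bar\beta_\ell$ to $\bar\beta_\ell+v$. For $\ell\ge2$, we have $\bar\beta_\ell-\widehat\beta_{\ell-1}=\theta_\ell-\theta_{\ell-1}$, so the penalty increases by at least $\lambda_\ell(\|v\|_1-4\kappa D_{\ell-1})$. For $\ell=1$, sparsity shows that it increases by at least $\lambda_1(\|v\|_1-2\sqrt s\|v\|-2\kappa D_1)$.

Suppose $U_{\ell-1}\le1$ and $\phi_\ell(v)\le1$. Strong convexity, (S.5)–(S.7) and Young's inequality show that the penalized objective increases by at least
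$$c\,\phi_\ell(v)-C(f_\ell+b_{\ell-1}^2+r_{\ell-1}).$$
If the bracket is below a small constant, this is positive on $\{\phi_\ell=1\}$. By convexity, minimizers exist and all lie inside that surface. Therefore
$$e_\ell\le C_1(f_\ell+b_{\ell-1}^2+r_{\ell-1}).\tag{S.8}$$

**Step 3: Accumulation.** Apply (S.7) with $H=H_{\{0\}}$:
$$
u_\ell^\top Hu_\ell-u_{\ell-1}^\top Hu_{\ell-1}=2\langle Hu_{\ell-1},v_\ell\rangle+v_\ell^\top Hv_\ell\lesssim e_\ell+b_{\ell-1}^2.
$$
This matrix is the same at every stage, so the left side telescopes:
$$U_\ell\lesssim\sum_{j\le\ell}(e_j+b_{j-1}^2).\tag{S.9}$$

**Step 4: The error left above the threshold.** Let $g=\nabla Q_\ell(\widehat\beta_\ell)$, and let $h$ be its coordinatewise soft-thresholding at $2\lambda_\ell$. Suppose $e_\ell+U_\ell$ is below a small constant. Then
$$\|h\|^2+2\lambda_\ell\|h\|_1=\langle g,h\rangle\le\|g\|^2\lesssim U_\ell,$$
so $z=-h/(2C_0)$ satisfies $\phi_\ell(v_\ell+z)\le1$. Optimality of $\widehat\beta_\ell$, with (S.5) at $v_\ell$ and at $v_\ell+z$, gives
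$$
-2\delta e_\ell\le Q_\ell(\widehat\beta_\ell+z)-Q_\ell(\widehat\beta_\ell)+2\lambda_\ell\|z\|_1\le\langle g,z\rangle+C_0\|z\|^2+2\lambda_\ell\|z\|_1=-\frac{\|h\|^2}{4C_0}.
$$
The distance from $g$ to the cube is $\|h\|$. By (S.6), after enlarging $C_1$,
$$b_\ell^2\le C_1(\delta e_\ell+r_\ell).\tag{S.10}$$

**Step 5: Closing the induction.** Fix $\delta=\min\{1/4,\,1/(2C_1^2)\}$. Then (S.8) and (S.10) give
$$e_\ell\le\tfrac12e_{\ell-1}+C(f_\ell+r_{\ell-1}).$$
Summing and using (S.9), we obtain
$$e_\ell+U_\ell\le C_2\Big\{\Phi_\ell+\sum_{j<\ell}(D_j^2+U_j)U_j\Big\}.$$
Spacing gives $\sum_jD_j^2\le2\kappa^2$. If $U_j\le1/J$ for all $j<\ell$, the discrete Gronwall inequality yields
$$e_\ell+U_\ell\le C_3\Phi_\ell,\qquad C_3=C_2e^{C_2(2\kappa^2+1)}.\tag{S.11}$$

The derivation of (S.11) at stage $\ell$ uses (S.10) only at earlier stages. When $J\Phi_J$ is below a small constant, (S.11) gives $U_\ell\le1/J$ and the smallness needed in Step 4. Together with (S.10), it also gives the smallness needed in Step 2 at stage $\ell+1$. Thus (S.11) holds at every stage, and
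$$\|\widehat\beta_J-\beta^{(0)}\|^2\le2U_J+2\kappa^2D_J^2\lesssim A^2F(\mathbf k).$$

**Step 6: Verification of (S.5).** For both kinds of pool, $n_{S_\ell}\ge\max(N_{k_\ell}/2,\,n_0)$.

For disjoint pools, condition on the earlier pools. On the event $U_{\ell-1}\le1$, apply Lemma S.2 with $\beta^*=\bar\beta_\ell$ and $u=0$. For large $A$, this gives (S.5) with failure probability $O(p^{-2})$ per stage.

For nested pools, suppose $s\lambda_1\le1$. The bound (S.11) at the earlier stages and the geometric growth of $\lambda_j$ give
$$
\|u_{\ell-1}\|_1\le\sum_{j<\ell}\frac{C_3\Phi_j}{\lambda_j}\le2C_3\sum_j\frac{f_j}{\lambda_j}\le2C_3(1+3\kappa)=:B.
$$
Apply Lemma S.2 with the deterministic point $\beta^*=\theta_\ell$ and $u=u_{\ell-1}$. Since $B$ does not depend on $A$, we may choose $A$ large and then require $s\tau_1\le1/A$.

In the orthogonal model, every Hessian is $I$, and $Z_\ell$ is linear with gradient distributed as $\mathcal N(0,I/n_{S_\ell})$. So (S.5) holds at all points at once, with probability at least $1-p^{-2}$. Dividing the parameters and radii by $\alpha$ and multiplying all sample sizes by $\alpha^2$ merely rescales the problem. For large $\alpha$, all the size conditions hold. ∎

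### S.2.2 Proof of Corollary 4.2

Halving the target sample increases the cost of any chain by a factor of at most $2$. Rounding an index down to the grid does not increase its radius and reduces $N_k$ by a factor of at most $2$. Deleting repeated indices only removes terms from (2). By Lemma S.1, the grid therefore contains a spaced chain of cost $O(R_\infty)$. Theorem 4.1 applies to this chain, and projection does not increase its error.

Condition on the training data. A candidate at distance $\Delta\le2\kappa$ from $\beta^{(0)}$ has expected excess target loss between $c\Delta^2$ and $C\Delta^2$. Its excess loss on one record has sub-exponential norm $O(\Delta)$.

Put $t'=t+\log(8N/n_0)$. If $t'>n_0$, the claim is trivial. Otherwise, Bernstein's inequality and a union bound show that, with probability at least $1-e^{-t}$, every held-out excess loss is within $C\Delta\sqrt{t'/n_0}$ of its mean. Comparing the selected candidate with the one above proves the claim. ∎

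### S.2.3 Proof of Theorem 4.3

In part (i), set $L=K+1$. Let $\Lambda=\mathrm{diag}(n_0,\dots,n_K)$.

**Step 1: The information matrix.** We choose $G$ as follows.

- In (i), $G=\Lambda$.
- In (ii), $G=\sum_\ell\bar n_\ell w_\ell w_\ell^\top$, where $\bar n_\ell=\sum_kn_{\ell k}$ and $w_{\ell k}=n_{\ell k}/\bar n_\ell$. Empty pools are omitted. Jensen's inequality gives $G\preceq\Lambda$.
- In (iii), $G=\Lambda^{1/2}P\Lambda^{1/2}$, where $P$ is the orthogonal projection onto the span of the vectors $\Lambda^{-1/2}w_\ell$.

In each case (S.4) holds.

**Step 2: The prior.** We use the familiar device of hiding one nonzero coordinate in each block. Take the spikes of Lemma S.4 and give each its own block of $\lfloor p/s\rfloor$ coordinates. Let the $V_i$ be independent and uniform on these blocks. For a small constant $\epsilon\le1/4$, set
$$\beta^{(k)}_{V_i}=\epsilon t_iz_k^i,$$
with all other coordinates zero. Lemma S.4 shows that this parameter lies in $\Theta$.

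If $NR_L^3\le\log p$, then $R_L\ge s\log p/N$ implies $sR_L^2\le1$. Since $\|\beta^{(k)}\|_1\le\sqrt{sR_L}$ and $\|\beta^{(k)}\|_\infty\le\sqrt{R_L}$, the parameter then lies in $\Theta^\circ$.

**Step 3: Information about one spike.** Let $\mathrm{KL}_i$ be the Kullback–Leibler divergence from the law of the observations to their law with spike $i$ deleted. In (iii), it equals $\epsilon^2t_i^2z^{i\top}Gz^i/2$. In (i), it is at most a constant times this, because $\psi''\le\kappa$. In both cases
$$\mathrm{KL}_i\le C\epsilon^2\log p.\tag{S.12}$$

For (ii), first replace each pool by $\bar n_\ell$ independent records from the mixture with weights $w=w_\ell$. The covariate is still $\mathcal N(0,I)$. The success probability is $\pi=\sum_kw_k\sigma(a_k)$, where $\sigma$ is the logistic function and $a_k=x^\top\beta^{(k)}$. Write $\tilde\pi$ and $\tilde a_k$ for the same quantities with spike $i$ deleted.

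Since $|\sigma'(a)-1/4|\le a^2/16$,
$$|\pi-\tilde\pi|\le\epsilon t_i|x_{V_i}|\Big\{|w^\top z^i|+\sum_kw_k(a_k^2+\tilde a_k^2)\Big\}.$$
By convexity,
$$\{\tilde\pi(1-\tilde\pi)\}^{-1}\le4\sum_kw_ke^{|\tilde a_k|}.\tag{S.13}$$
The $a_k$ and $\tilde a_k$ are centered normal variables with variance at most $\epsilon^2R_L\le1$. Bounding KL by $\chi^2$ and using Hölder's inequality, one record contributes at most $C\epsilon^2t_i^2\{(w^\top z^i)^2+R_L^2\}$. Summing over records gives
$$\mathrm{KL}_i\le C\epsilon^2\big(t_i^2z^{i\top}Gz^i+NR_L^3\big),$$
which is again (S.12).

The law with spike $i$ deleted does not depend on $V_i$. Hence (S.12) bounds the mutual information between $V_i$ and the data, given the other locations. For small $\epsilon$ and large $p$, Fano's inequality shows that every guess $\widehat V_i$ satisfies
$$\mathbb P(\widehat V_i=V_i)\le\frac{C\epsilon^2\log p+\log2}{\log\lfloor p/s\rfloor}\le\frac18.$$

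**Step 4: Shuffled pools in (ii).** Fix the parameter and reveal a shuffled pool one record at a time. When $r$ records remain, condition also on the site labels of the earlier records. The next record then follows the mixture whose weights are the site proportions in a uniformly random $r$-subset of the pool.

Let $\widehat\pi$ be the success probability of this mixture. The variance bound for sampling without replacement gives, for each $x$,
$$\mathbb E(\widehat\pi-\pi)^2\le r^{-1}\sum_kw_k\{\sigma(a_k)-1/2\}^2\le r^{-1}\sum_kw_ka_k^2.$$
The bound (S.13) holds for $\pi$ as well. By the chain rule and convexity of KL, the divergence from the shuffled pools to the independent mixtures is at most
$$\sum_\ell\sum_{r\le\bar n_\ell}\frac{C\epsilon^2R_L}{r}\le C\epsilon^2LR_L\log(eN)\le C\epsilon^2.$$
For small $\epsilon$, Pinsker's inequality bounds the total variation distance by $1/8$. Thus $\mathbb P(\widehat V_i=V_i)\le1/4$ in all three settings.

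**Step 5: From locations to estimation.** Let $\widehat V_i$ index the largest coordinate of $\widehat\beta$ in block $i$. Then
$$\|\widehat\beta-\beta^{(0)}\|^2\ge\frac{\epsilon^2}2\sum_it_i^2\,\mathbf 1\{\widehat V_i\ne V_i\}.$$
By Markov's inequality, the correctly located spikes carry at most half of $\sum_it_i^2$ with probability at least $1/2$. On that event the squared error is at least $\epsilon^2R_L/36$. The same probability bound must hold at some parameter in the support of the prior. ∎

### S.2.4 Proof of Theorem 4.4

**Part (i).** Put $k(h)=\max\{k:d_k\le h\}$ and $\eta(h)=\eta_{k(h)}$, a nonincreasing function. Given a chain, take $\rho=D_1$ in (1). Bound the integrand by $\tau_\ell$ on $[D_\ell,D_{\ell-1}]$ and by $h$ on $[0,D_J]$. This gives $\mathcal I\le F(\mathbf k)$.

Conversely, fix $\rho$ and put $h_j=2^{-j}\rho$. Let $m\ge0$ be the first index with $h_{m+1}\le\eta(h_{m+1})$. After repeats are deleted, the chain $k(h_0),\dots,k(h_m)$ costs at most
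$$s\eta(\rho)^2+\sum_{j=1}^m2h_j\eta(h_j)+h_m^2.$$
For $1\le j\le m$, we have $\eta(h_j)<h_j$, so the integral over $[h_{j+1},h_j]$ is at least $h_j\eta(h_j)/4$. The integral over $[0,h_{m+1}]$ equals $h_m^2/8$. Hence $R_\infty\le8\mathcal I$.

**Part (ii).** Apply (S.1) with $\Gamma=q^2$ to a chain attaining $R_\infty$. The retained chain has length $m\le L$, because $q^{2(m-1)}\le N/n_0=q^{2L-1}$. Each of its middle terms is at most $q$ times a distinct original term.

If $m=L$, then $N_{k_{j_1}}\ge q^{2L-2}n_0=N/q$, so the first term also grows by a factor of at most $q$. If $j_1=1$, the first term is unchanged. In the remaining case, restore $k_1$. This restores the original first term and adds $\tau_{j_1}D_1\le q\tau_2D_1$, which is $q$ times an original term not yet used.

**Part (iii).** The chain formed by the largest element of each $\mathcal C_i$ costs $(L+1)q\eta_0^2$. Any chain of length at most $L$ misses some $\mathcal C_i$. There are three cases.

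- If the chain lies below $\mathcal C_i$, its first term is at least $sq^{2-2i}\eta_0^2$.
- If it lies above $\mathcal C_i$, its last term is at least $q^{2i+2}\eta_0^2$.
- Otherwise, one middle term is at least $(q^{1-i}\eta_0)(q^{i+1}\eta_0)$.

In every case the cost is at least $q^2\eta_0^2$.

**Part (iv).** Measure costs in units of $(K+1)\eta_0^2$, and put $x_\ell=\sqrt{k_\ell+1}$. Then
$$F=\frac{K+1}{x_1^2}+\sum_{\ell=2}^J\frac{x_{\ell-1}}{x_\ell}+(K+1)x_J^2\,\mathbf 1\{k_J>0\}.$$
A chain with $k_J>0$ costs more than the chain $(0)$, so we may assume $x_J=1$.

List the first term once, each ratio twice, and $2(L-J)$ ones. These $2L-1$ numbers have product $K+1$. The arithmetic–geometric mean inequality gives $2F+2(L-J)\ge(2L-1)q$, which implies the lower bound.

For the upper bound, take $k_\ell+1=\lceil q^{2(L-\ell)}\rceil$ and delete repeats. There are at most $L$ nonzero terms, each at most $2q$. Using this bound with $\lceil\log(K+1)\rceil$ stages gives $R_\infty\lesssim\log(K+1)$ in these units. Since $\log(K+1)=(2L-1)\log q$, the bound on $R_L/R_\infty$ follows. ∎

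### S.2.5 Proof of Theorem 4.5

We use the classical fact that adaptive linear measurements of a Gaussian vector leave a Gaussian posterior (Traub et al., 1988).

**Step 1: The prior.** For $0\le i\le L$, take disjoint coordinate blocks $\mathcal B_i$ of size $m_i=mq^{2i}$, and put $t_i=q^{1-i}/\sqrt n$. The blocks have total size at most $s$. For $j\in\mathcal B_i$ and $k\in\mathcal C_h$, set
$$\beta_j^{(k)}=t_i\big(g_j+\zeta_{hj}\mathbf 1\{h>i\}\big),$$
and set all other coordinates to zero. Write $Y_{kj}=\beta_j^{(k)}+\xi_{kj}/\sqrt n$. All the $g_j$, $\zeta_{hj}$ and $\xi_{kj}$ are independent standard normal variables.

By Gaussian concentration, with probability at least $1-L^2e^{-m/2}$, we have $\sum_{j\in\mathcal B_i}|\zeta_{hj}|\le2m_i$ for all $i<h$. On that event, for $k\in\mathcal C_h$ with $h\ge1$,
$$\|\beta^{(k)}-\beta^{(0)}\|_1\le2\sum_{i<h}m_it_i\le4mq^h/\sqrt n,$$
so the parameter lies in $\Theta$.

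**Step 2: The posterior.** Fix one procedure. Given its answers, the vectors $\omega_j=(g_j,(\zeta_{hj})_h,(\xi_{kj})_k)$ are independent across $j$. Each is a standard Gaussian vector conditioned on $L$ linear constraints. This follows by induction, because the next weight vector is fixed once the earlier answers are given.

As in Lemma S.3, there is a vector $v$ that is constant on each cluster and orthogonal to all $L$ realized weight vectors. We may take $\|v\|_\infty=1$ and $v=1$ on some $\mathcal C_i$. For $j\in\mathcal B_i$, shift $\omega_j$ as follows:

- add $1$ to $g_j$;
- add $v|_{\mathcal C_h}-1$ to $\zeta_{hj}$ for each $h>i$;
- add $\sqrt n\,t_i(v_k-1)$ to $\xi_{kj}$ for each site $k$ below $\mathcal C_i$.

This changes $Y_{kj}$ by $t_iv_k$, so it preserves every answer. There are at most $q^{2i-2}$ sites below $\mathcal C_i$, so the shift has squared length at most $1+4L+4\le9L$. The posterior variance of $g_j$ is therefore at least $1/(9L)$.

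**Step 3: A union bound.** Given the answers, the $\beta_j^{(0)}$, $j\in\mathcal B_i$, are independent normal variables with variance at least $t_i^2/(9L)$. Also $m_it_i^2=mq^2/n$. Anderson's inequality and a Chernoff bound give
$$
\mathbb P\Big(\|\widehat\beta-\beta^{(0)}\|^2\le\frac{mq^2}{9e^3Ln}\ \Big|\ \text{answers}\Big)\le\mathbb P(\chi^2_{m_i}\le e^{-3}m_i)\le e^{-m}.
$$
The choice of $m$ ensures $Me^{-m}+L^2e^{-m/2}\le1/2$. Hence, at some parameter in $\Theta$, all $M$ procedures exceed this error with probability at least $1/2$.

Finally, the chain formed by the largest element of each cluster gives $R_{L+1}\le4(L+1)mq\log p/n$. Dividing the two bounds proves the theorem. ∎

## References

Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. *Management Science* 67.

Campagne, E., Amara-Ouali, Y., Goude, Y., Mougeot, M. and Kalogeratos, A. (2026). Cascaded transfer: Learning many tasks under budget constraints. arXiv:2601.21513.

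Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Craig, E., et al. (2024). Pretraining and the Lasso. arXiv:2401.12911.

Dirksen, S. (2015). Tail bounds via generic chaining. *Electronic Journal of Probability* 20.

Hanneke, S. and Kpotufe, S. (2022). A no-free-lunch theorem for multitask learning. *Annals of Statistics* 50.

He, Z., Sun, Y., Liu, J. and Li, R. (2024). Feature-wise and sample-wise adaptive transfer learning for high-dimensional linear regression. arXiv:2403.13565.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society, Series B* 84.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

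Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association* 118.

Traub, J. F., Wasilkowski, G. W. and Woźniakowski, H. (1988). *Information-Based Complexity*. Academic Press.

Yin, X., Jin, J., Sacco, S. J., Aseltine, R. H. and Chen, K. (2026). Harnessing source heterogeneity for cluster-structured transfer learning. arXiv:2606.05258.
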